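# Recognizing Equality Interpolation among Finite Universal Interpolating Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruttomesso, Ghilardi and Ranise showed that a theory with quantifier-free interpolants keeps them after the addition of free symbols exactly when it is *equality interpolating*. This condition ranges over formulae with any number of variables. We determine how far it can be reduced to a finite test, for one-sorted theories that have finitely many universal axioms and are known to admit quantifier-free interpolation. If there are only predicates and constants, then a computable number of variables suffices, whatever the arities. The condition is then decidable, and it is NEXPTIME-hard. In particular, one can decide whether a finitely bounded homogeneous structure has algebraicity. A single unary function symbol destroys decidability, even for stably infinite Horn theories whose satisfiability problem is in NP. Without the requirement on satisfiability, the problem becomes $\Pi^0_2$-complete.

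## 1 Introduction

An interpolation algorithm for a theory is seldom used alone, since verification conditions also mention other theories and free symbols. Whoever has proved that a theory admits quantifier-free interpolation thus faces a second question: does interpolation survive combination? This paper asks whether that question can be answered mechanically.

Bruttomesso, Ghilardi and Ranise [5] identified the property to be checked. Quantifier-free interpolation corresponds to amalgamation. It survives the addition of free symbols exactly when amalgams can be chosen *strong*, and strong amalgamation passes to disjoint unions of stably infinite theories. They also gave a syntactic equivalent, equality interpolation, and showed that its one-variable form from [18] is too weak in general. Neither characterization is a finite test: one ranges over all models, the other over all formulae.

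We consider theories given by finitely many universal axioms, under the promise that they admit quantifier-free interpolation, and we prove the following.

(*a*) *Without function symbols of positive arity, the criterion can be made finite* (Section 3). It is enough to check a one-variable form of equality interpolation on formulae with at most $W$ shared variables, where $W$ is computable from the axioms.

(*b*) *With one unary function symbol, it cannot* (Section 4). We construct stably infinite Horn theories, all with quantifier-free interpolation and with satisfiability in NP, among which equality interpolation is undecidable. A second family, for which satisfiability is not claimed to be decidable, gives $\Pi^0_2$-completeness. So the "for all formulae there exist terms" shape of the criterion cannot be simplified.

For predicates of arity at most two, (*a*) follows from the classical argument that decides amalgamation [2, 12]. That argument does not extend to arity three, and the decidability of amalgamation in higher arities is left open in [16, 17]. We use the promise instead. It allows us to turn any failure of strong amalgamation into a highly symmetric one, which we call a *grid*. The main work is to bound the dimension of a grid.

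Section 5 discusses related work, and Appendix A contains the proofs.

## 2 Formal Preliminaries

We work in one-sorted first-order logic with equality and, as in [5], we allow empty structures. We write $[n]$ for $\{1,\dots,n\}$.

**Theories and interpolation.** A *finite universal theory* consists of a finite signature and finitely many universal axioms. It is *function-free* if its symbols are predicates and constants. An element of a model is *unnamed* if it is not the value of a constant. The problem $SMT(T)$ is satisfiability of quantifier-free formulae in models of $T$. The theory is *stably infinite* if each such satisfiable formula holds in an infinite model.

A theory $T$ has *quantifier-free interpolation* if, whenever $\phi,\psi$ are quantifier-free and $\phi\wedge\psi\vdash_T\bot$, some quantifier-free $\theta$ in their common variables satisfies $\phi\vdash_T\theta$ and $\theta\wedge\psi\vdash_T\bot$. Write $\underline t\cap\underline v\ne\emptyset$ for $\bigvee_{i,j}t_i=v_j$. A theory with quantifier-free interpolation is *equality interpolating* [5, Definition 4.1] if, for all quantifier-free $\delta_1(\underline x,\underline z_1,\underline y_1)$ and $\delta_2(\underline x,\underline z_2,\underline y_2)$ with
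$$\delta_1\wedge\delta_2\vdash_T\underline y_1\cap\underline y_2\ne\emptyset,$$
there are terms $\underline v(\underline x)$ with $\delta_1\wedge\delta_2\vdash_T\underline y_1\underline y_2\cap\underline v\neq\emptyset$.

**Amalgamation.** A universal theory has *amalgamation* if any two models with a common substructure $\mathcal A$ embed in a third model by maps agreeing on $\mathcal A$. It has *strong amalgamation* if the two images can be made to meet only in the image of $\mathcal A$. Let $T\cup\mathcal{EUF}(P)$ be $T$ with a new free unary predicate $P$.

**Theorem 2.1** ([5, Theorems 3.2, 3.5 and 4.2]). *A universal theory $T$ has quantifier-free interpolation iff it has amalgamation. In that case the following are equivalent: $T$ is equality interpolating; $T$ has strong amalgamation; $T\cup\mathcal{EUF}(P)$ has quantifier-free interpolation.*

**Homogeneous structures.** A countable structure in a finite relational signature is *homogeneous* if isomorphisms between finite substructures extend to automorphisms. It is *finitely bounded* if its finite substructures are, up to isomorphism, the finite models of a finite universal theory. It has *algebraicity* if the pointwise stabilizer of some finite set has a finite orbit outside that set.

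## 3 A finite test for function-free theories

**Definition 3.1.** Let $T$ be universal and function-free. An unnamed element $a$ of a model $\mathcal N$ *splits* if $\mathcal N$ extends to a model $\mathcal N'$ with one more element $a'$, such that the map sending $a$ to $a'$ and fixing all other elements embeds $\mathcal N$ in $\mathcal N'$.

**Theorem 3.2.** *From a finite universal function-free theory $T$, with constants $\underline c$, one can compute a number $W$ such that, if $T$ has quantifier-free interpolation, the following are equivalent.*

1. *$T$ is equality interpolating.*
2. *For every conjunction of literals $\delta(\underline x,y)$ with at most $W$ variables $\underline x$,*
$$\delta(\underline x,y_1)\wedge\delta(\underline x,y_2)\vdash_T y_1=y_2\quad\text{implies}\quad\delta(\underline x,y)\vdash_T y\cap\underline x\,\underline c\ne\emptyset .$$
3. *In every model with at most $W+1$ unnamed elements, all unnamed elements split.*

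The content of the theorem is the bound. Given a ternary predicate $R$, splitting $a$ requires a truth value for $R(a,a',b)$ at every other element $b$, and the axioms link these choices. This is a constraint satisfaction problem, and such problems can have arbitrarily large minimal unsatisfiable instances. The proof therefore builds a new small counterexample, rather than looking for one inside a given large one.

Condition 3 can be checked by exhaustive search.

**Corollary 3.3.** *There is an algorithm which, given a finite universal function-free theory $T$ that has quantifier-free interpolation, decides whether $T\cup\mathcal{EUF}(P)$ has it. When the answer is negative, it returns an unsatisfiable pair without a quantifier-free interpolant.*

**Corollary 3.4.** *It is decidable whether a finitely bounded homogeneous structure, given by a finite universal theory of its finite substructures, has algebraicity.*

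**Example.** Let $L$ be a unary predicate and $n\ge1$. The theory "at most $n$ elements satisfy $L$" has amalgamation, and its smallest model with an element that does not split has $n$ elements. So $W$ must depend on the axioms as well as the signature. Finiteness of the axiom set is also needed: include this axiom just when a given machine halts at step $n$. The resulting decidable set of axioms has amalgamation, and it has strong amalgamation iff the machine never halts.

## 4 Lower bounds

### 4.1 One unary function symbol

Corollary 3.3 fails as soon as one unary function symbol is allowed. The theories witnessing this are Horn, hence convex.

**Theorem 4.1.** *From a two-counter machine $M$ one can compute a finite universal Horn theory $T_M$, having a single function symbol, which is unary, such that:*

1. *$T_M$ is stably infinite and has quantifier-free interpolation;*
2. *$SMT(T_M)$ is in NP, uniformly in $M$;*
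3. *$T_M$ is equality interpolating iff $M$, started with empty counters, does not halt.*

In $T_M$, two distinct "leaves" attached to the numeral $n$ must jointly record the run of $M$ for as long as its counters stay at most $n$. If that run halts, the leaves are forced to coincide. A leaf without a sibling carries no information of its own, so this identification never obstructs amalgamation.

**Theorem 4.2.** *Among finite universal theories with quantifier-free interpolation, being equality interpolating is a $\Pi^0_2$ condition. It is $\Pi^0_2$-hard already among those that are Horn, stably infinite and have a single function symbol, which is unary.*

### 4.2 The cost of the finite test

The same device, a record kept by two distinct elements, gives a lower bound in the decidable case.

**Proposition 4.3.** *The problem of Corollary 3.3 is NEXPTIME-hard when the arities are not bounded.*

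## 5 Conclusion and Related Work

For finite universal theories with quantifier-free interpolation, the criterion of [5] reduces to a finite test in the function-free case and admits no such test with one unary function symbol. Our bound $W$ comes from Ramsey theorems and is very large. We do not know its true growth, nor the exact complexity of the decidable case. The algorithm does not check the promise.

Amalgamation of finite universal relational theories is decidable in arity two [2, 12]. Rydval [16, 17] proves lower bounds in higher arities. His reductions distinguish strong amalgamation from the failure of amalgamation, so their negative instances violate our promise. Fussner and Metcalfe [8] decide strong amalgamation for certain finitely generated arithmetical varieties.

Absence of algebraicity is a hypothesis in work on combinations of constraint satisfaction problems [1] and on deciding interpretability [7]. The decision procedures of [3, 7] require a finitely bounded homogeneous *Ramsey* structure as input. Corollary 3.4 needs no Ramsey hypothesis.

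Several ingredients of the proof are borrowed. Extending a Ramsey-regular finite configuration to an infinite one by finite boundedness is familiar from [3]. Macpherson [13] plays Ramsey theory against bounded arity to show that homogeneous structures in finite relational signatures interpret no infinite group. Comparing $2^{O(N^{r-1})}$ types with the subsets of an $r$-dimensional box is the idea behind Shelah's $n$-dependence (see [6]). The last step of Lemma A.5 is the hybrid argument of pseudorandomness. Addressing exponentially many cells by tuples, as in Proposition 4.3, is standard and also appears in [17].

## A Proofs

### A.1 Proofs for Section 3

We first treat purely relational signatures.

**Proposition A.1.** *Let $\Sigma$ be a finite set of predicates with arities in $[r]$, and let $2\le r<k$. From $\Sigma,r,k$ one can compute $W$ with the following property. Let $\mathcal K$ be an isomorphism-closed class of $\Sigma$-structures with amalgamation, such that a structure is in $\mathcal K$ iff all its substructures with at most $k$ elements are. If every element splits in every member with at most $W+1$ elements, then $\mathcal K$ has strong amalgamation.*

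**The ambient model.** We may assume that $\mathcal K$ has a nonempty member. The finite members of $\mathcal K$ have a Fraïssé limit, whose theory eliminates quantifiers [11, Chapter 7]. Let $\mathfrak M$ be an $\aleph_1$-saturated, strongly $\aleph_1$-homogeneous model of that theory. Every countable member of $\mathcal K$ embeds in $\mathfrak M$.

Types are quantifier-free types in $\mathfrak M$. The *conjugates* of $a$ over $A$ are the elements with the same type over $A$, and $\operatorname{acl}(A)$ is the set of elements with finitely many conjugates. The finite members of $\mathcal K$ have strong amalgamation iff $\operatorname{acl}(A)=A$ for all finite $A$ [11, Section 7.1]. By compactness, the same equivalence holds for $\mathcal K$. We use three elementary facts.

**(F1)** Two countable families have the same type iff their corresponding $r$-tuples do, and then an automorphism maps one family to the other.

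**(F2)** For fixed $n$, there are $2^{O(|A|^{r-1})}$ types of $n$-tuples over a nonempty finite set $A$.

**(F3)** Let $J$ be a countable set and $e$ a finite tuple. Suppose that each tuple in $J^k$ is assigned the type over $e$ of some $k$-tuple of $\mathfrak M$, compatibly with all re-indexings $[k]\to[k]$. Then one family $(m_j)_{j\in J}$ realizes all these types.

To see (F3), treat the entries of $e$ as further indices. The prescribed equalities form a congruence, because $k\ge3$ and $k\geq r+1$. The quotient is in $\mathcal K$, since its substructures with at most $k$ elements are. Embed it in $\mathfrak M$ and move the copy of $e$ back to $e$ by (F1).

**Combinatorial tools.** We use the following three theorems. The numbers in the two Ramsey theorems can be computed by exhaustive search.

- *Neumann's lemma* [15]. If all orbits of a group action are infinite and $X,Y$ are finite sets, then $gX\cap Y=\emptyset$ for some $g$.
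- *Product Ramsey theorem* [10]. Given $p,n,c$, there is $\ell$ with this property. For every $c$-colouring of the $p$-tuples of subsets of $[\ell]$ of size at most $n$, there are $n$-element sets $H_1,\dots,H_p\subseteq[\ell]$ such that the colour of $(S_1,\dots,S_p)$, for $S_i\subseteq H_i$, depends only on the sizes of the $S_i$.
- *Dual Ramsey theorem* [9]. Given $m,c$, there is $n$ with this property. For every $c$-colouring of the partitions of $[n]$, there is a partition into $m$ classes such that the colour of each of its coarsenings depends only on the number of classes.

Both Ramsey theorems are stated for all sizes at once, which follows by iterating the usual versions.

The *pattern* of $(q^1,\dots,q^k)\in\mathbb Q^k$ is $\{(i,j):q^i\le q^j\}$. Let $\Pi$ be the set of patterns, and let $o$ be the pattern of a constant tuple. A $k$-tuple $\bar x=(x^1,\dots,x^k)$ of points of $\mathbb Q^n$ has a *word* in $\Pi^n$, listing its pattern in each coordinate. The *reduction* of a word is obtained by deleting every $o$ and keeping only the first occurrence of each other letter. We write $\operatorname{red}(w)$ for it, and $\operatorname{red}(\bar x)$ for the reduction of the word of $\bar x$.

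A *system of $m$ blocks* in $[n]$ is a list $X$ of disjoint nonempty subsets $X_1,\dots,X_m$ with increasing minima. For $w\in\Pi^m$, let $w^X\in\Pi^n$ have $w_j$ on $X_j$ and $o$ elsewhere. For $x\in\mathbb Q^m$, let $x^X\in\mathbb Q^n$ have $x_j$ on $X_j$ and $0$ elsewhere. Note that $\operatorname{red}(w^X)=\operatorname{red}(w)$.

**Lemma A.2.** *From $k,m,c$ one can compute a number $n=R(m,c)$ such that every $c$-colouring of $\Pi^n$ admits a system $X$ of $m$ blocks for which the colour of $w^X$ depends only on $\operatorname{red}(w)$.*

*Proof.* Order the classes of each partition by their minima. Colour a partition into $j$ classes by the following function on $\Pi^{j-1}$: it sends $(\pi_2,\dots,\pi_j)$ to the colour of the word with $o$ on the first class and $\pi_i$ on the $i$-th. Only $j\le m+1$ matters, so the number of colours is bounded. The dual Ramsey theorem gives a partition $X_0,X_1,\dots,X_m$. Take $X=(X_1,\dots,X_m)$. The sets of positions on which $w^X$ has a given letter form a coarsening of this partition. Its first class carries $o$, and its other classes carry the letters of $\operatorname{red}(w)$ in order. ∎

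**Grids.** Let $B\subseteq\mathfrak M$ be finite and $d\ge0$. A *$d$-grid over $B$* consists of elements $c_{i,q}$ ($i\in[d]$, $q\in\mathbb Q$) and $a_x$ ($x\in\mathbb Q^d$) with the following properties. Here $C$ is the set of all $c_{i,q}$, and $a_0$ is the element at the origin.

- **(G1)** For every $\sigma\in\operatorname{Aut}(\mathbb Q,<)^d$, the families $(c_{i,q},a_x)$ and $(c_{i,\sigma_iq},a_{\sigma x})$ have the same type over $B$.
- **(G2)** The $a_x$ are pairwise distinct.
- **(G3)** $a_0\in\operatorname{acl}(B\cup C)\setminus(B\cup C)$.

**Lemma A.3.** *If $\mathcal K$ does not have strong amalgamation, there is a $d$-grid over $\emptyset$ for some $d$.*

*Proof.* There are a finite $B$ and an element of $\operatorname{acl}(B)\setminus B$. This element is a $0$-grid over $B$. So it suffices to turn a $d$-grid over $B\cup\{b\}$ into a grid over $B$.

If $a_0\in\operatorname{acl}(B\cup C)$, the same grid works. Otherwise, by (G1), no $a_x$ is in $\operatorname{acl}(B\cup C)$. Consider the following conditions on unknowns $c'_{i,q}$ ($i\le d+1$) and $a'_{x,q}$ ($x\in\mathbb Q^d$), where $q\in\mathbb Q$.

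- For each $q$, the family $\big((c'_{i,s})_{i\le d,\,s\in\mathbb Q},\ c'_{d+1,q},\ (a'_{x,q})_x\big)$ has the type of $\big((c_{i,s})_{i,s},\ b,\ (a_x)_x\big)$ over $B$.
- The $a'_{x,q}$ are pairwise distinct.

These conditions are finitely satisfiable. Indeed, the pointwise stabilizer of $B\cup C$ has only infinite orbits outside $\operatorname{acl}(B\cup C)$. By Neumann's lemma, any finite set of $a_x$'s therefore has arbitrarily many pairwise disjoint images under it.

The conditions are also invariant under $\operatorname{Aut}(\mathbb Q,<)^{d+1}$, by (G1). Take a solution, and colour each $(d+1)$-tuple of finite sets of indices by the type over $B$ of the corresponding subfamily. The product Ramsey theorem and compactness give a solution that also satisfies (G1) in dimension $d+1$.

It remains to check (G3). By the first condition, $a'_{0,0}$ is algebraic over, and lies outside, the set consisting of $B$, the $c'_{i,s}$ with $i\le d$, and $c'_{d+1,0}$. Suppose $a'_{0,0}=c'_{d+1,q}$ with $q\ne0$. Apply (G1) to an automorphism of the last coordinate that fixes $q$ and moves $0$. It shows that a second $a'$ equals $c'_{d+1,q}$, contrary to (G2). ∎

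**Lemma A.4.** *From $\Sigma,k,d$ one can compute $W_d$ such that, if every element splits in every member of $\mathcal K$ with at most $W_d+1$ elements, there is no $d$-grid over $\emptyset$.*

*Proof.* Take $\ell$ from the product Ramsey theorem with $p=2d+1$, $n=k$, and enough colours for all types of tuples of length at most $pk+d$. Put $W_d=d(2\ell+1)+\ell$.

Suppose a grid exists, and let $A=\{c_{i,q}:i\in[d],\ q\in\mathbb Z,\ |q|\le\ell\}$. By splitting and (F1), we can successively choose $u_1,\dots,u_\ell$ such that $u_j\ne a_0$ and $u_j$ is a conjugate of $a_0$ over $A\cup\{u_1,\dots,u_{j-1}\}$. These are distinct conjugates of $a_0$ over $A$.

Colour $(S_1^-,S_1^+,\dots,S_d^-,S_d^+,S)$ by the type of the tuple listing, in order of indices, the $c_{i,q}$ with $q\in(-S_i^-)\cup\{0\}\cup S_i^+$ and the $u_j$ with $j\in S$. Take $k$-element sets as in the product Ramsey theorem.

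Now prescribe types for unknowns $c'_{i,q}$ ($i\in[d]$, $q\in\mathbb Q$) and $u'_j$ ($j\in\mathbb N$). Given $k$ of them, move their indices into the chosen sets, preserving the order of the $j$'s and, for each $i$, the order and signs of the $q$'s (so $0$ stays fixed). Prescribe the type of the corresponding elements $c_{i,q},u_j$. This does not depend on how the indices were moved, so (F3) applies.

The resulting $u'_j$ are distinct. For each $j$, the family $((c'_{i,q}),u'_j)$ has the type of $((c_{i,q}),a_0)$. Indeed, on $r$-tuples this follows from the choice of the $u_j$ and from (G1) for maps fixing the origin. So $a_0$ has infinitely many conjugates over $C$, contrary to (G3). ∎

The main lemma bounds the dimension.

**Lemma A.5.** *From $\Sigma,r,k$ one can compute $d_0$ such that there is no $d$-grid over $\emptyset$ with $d\ge d_0$.*

*Proof.* Let $\tau$ bound the number of types of $(k+r-1)$-tuples. Put
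$$m=|\Pi|\ge2r,\qquad m_2=R(m,\tau^{2^k}),\qquad m_1=m_2+r,\qquad d_0=R(m_1,\tau).$$
Suppose there is a $d$-grid with $d\ge d_0$. Coordinates after the first $d_0$ will always be $0$.

*Step 1: a regular subgrid.* By (G1), the type of $(a_{x^1},\dots,a_{x^k})$ depends only on the word of $\bar x$. Lemma A.2 gives a system $X$ of $m_1$ blocks such that, for $a'_x=a_{x^X}$, the type of $(a'_{x^1},\dots,a'_{x^k})$ depends only on $\operatorname{red}(\bar x)$.

The elements $a'_{(0,\dots,0,q)}$, $q>0$, are distinct, and $a_0$ has finitely many conjugates over $C$. So there are $q>0$, a literal $\varphi$ and $e\in C^{r-1}$ such that $\varphi(a'_{(0,\dots,0,q)},e)$ holds and $\varphi(a_0,e)$ fails. Fix them.

Write each entry of $e$ as some $c_{i,q'}$. Among the first $m_1-1$ blocks, choose $m_2$ that contain none of these at most $r-1$ indices $i$. For $x\in\mathbb Q^{m_2}$ and $t\in\{0,q\}$, let $a''_{x,t}$ be $a'$ at the point with $x$ in the chosen positions, $t$ in the last position and $0$ elsewhere.

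By (G1), the type of $(a''_{x^j,t^j})_{j\le k}$ *over $e$* depends only on $\bar t$ and the word of $\bar x$. Colour each word by the function sending $\bar t\in\{0,q\}^k$ to this type. Lemma A.2 gives a system $X'$ of $m$ blocks. For $x\in\mathbb Q^m$ and $t\in\{0,q\}$, put $b_{x,t}=a''_{x^{X'},t}$. Then:

- **(B1)** The type of $(b_{x^j,t^j})_{j\le k}$ over $e$ depends only on $\operatorname{red}(\bar x)$ and $\bar t$.
- **(B2)** $\varphi(b_{x,t},e)$ holds iff $t=q$.
- **(B3)** If the pattern of $\bar t$ is $o$ or occurs in the word of $\bar x$, then $(b_{x^j,t^j})_{j\le k}$ and $(b_{x^j,0})_{j\le k}$ have the same type over $\emptyset$.

For (B2), use (G1) to move $x$ to $0$ while fixing $e$. For (B3), note that the two tuples, viewed in the family $a'$, have the same reduction, because $\bar t$ occupies the last position.

*Step 2: any number of coordinates.* For each $s\geq1$ we construct a family $b^s_{x,t}$, with $x\in\mathbb Q^s$ and $t\in\{0,q\}$. Given a $k$-tuple $\bar x$ in $\mathbb Q^s$, there is a $k$-tuple $\bar y$ in $\mathbb Q^m$ with the same reduction, since $m=|\Pi|$. Prescribe for $(b^s_{x^j,t^j})_j$ the type of $(b_{y^j,t^j})_j$ over $e$.

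This is well defined by (B1). It is compatible with re-indexing, because re-indexing acts on words letter by letter and fixes $o$, so it preserves equality of reductions. Hence the family exists by (F3). It inherits (B2) and (B3).

*Step 3: few traces on boxes.* Let $U=[N]^r$. A *box* is a map $\xi:U\to\mathbb Q^s$ each of whose coordinates has the form $u\mapsto\alpha u_l+\beta$, with $l\in[r]$ and $\alpha,\beta\in\mathbb Q$. A *trace* is a set
$$\{u\in U:\varphi(b^s_{\xi(u),0},e')\},$$
for any $s$, any box $\xi$ and any $e'\in\mathfrak M^{r-1}$. We claim that there are $2^{o(N^r)}$ traces as $N\to\infty$.

Given $\xi$, delete its constant coordinates. Of the others, keep only the first of each kind $(l,\operatorname{sign}\alpha)$, and replace it by $\pm u_l$ with that sign. Pad with zeros to obtain $\xi^*:U\to\mathbb Z^m$. On each $k$-tuple from $U$, the maps $\xi$ and $\xi^*$ give the same reduction. By (F1), an automorphism maps $(b^s_{\xi(u),0})_u$ to $(b_{\xi^*(u),0})_u$, so these families have the same traces. There are at most $(2r+1)^m$ maps $\xi^*$. It therefore suffices to count the set $\mathcal F$ of traces of one family $f_u=b_{\xi^*(u),0}$.

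Each $f_u$ is some $a_y$ with $y\in\{-N,\dots,N\}^d$. By (G3), there is a finite $S\subseteq\mathbb Q$ such that $a_0$ has finitely many conjugates, say $K$, over $\{c_{i,z}:i\in[d],\ z\in S\}$. By (G1) for translations, each $f_u$ has at most $K$ conjugates over
$$A=\{c_{i,z+j}:i\in[d],\ z\in S,\ j\in\mathbb Z,\ |j|\le N\},$$
and $|A|=O(N)$.

Fix $h\geq1$ and consider $e_1,\dots,e_h\in\mathfrak M^{r-1}$. For each $u$, their joint type over $A$ determines the set of truth-value vectors
$$\big\{(\varphi(f,e_1),\dots,\varphi(f,e_h)):f\text{ is a conjugate of }f_u\text{ over }A\big\},$$
because automorphisms fixing $A$ permute these conjugates. This set has at most $K$ members and contains the vector of $f_u$. So (F2) gives
$$|\mathcal F|^h\le 2^{O(N^{r-1})}K^{N^r},$$
where the implied constant depends on $h$ but not on $N$. Thus $\limsup_N N^{-r}\log|\mathcal F|\le(\log K)/h$. As $h$ is arbitrary, the claim follows.

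*Step 4: a partition that no trace detects.* Put $n=k^2$ and $\varepsilon=1/(8n)$. Partition $U$ uniformly at random into $U_0$ and $U_1$. For fixed $F\subseteq U$, Hoeffding's inequality gives
$$\Pr\Big(\big||F\cap U_0|-|F\cap U_1|\big|>\varepsilon|U|\Big)\le2\exp(-\varepsilon^2|U|/2).$$
By Step 3, for large $N$ some partition avoids this event for $F=U$ and for every trace $F$. Fix such an $N$ and such a partition. Both parts are nonempty, and every trace $F$ satisfies
$$\left|\frac{|F\cap U_0|}{|U_0|}-\frac{|F\cap U_1|}{|U_1|}\right|\le\frac{2\varepsilon|U|}{|U_0|}\le\frac{4\varepsilon}{1-\varepsilon}<\frac1n.\tag{$*$}$$

*Step 5: separating $U_0^n$ from $U_1^n$.* Write elements of $U^n$ as $v=(v_1,\dots,v_n)$, and put $Y_0=U_0^n$ and $Y_1=U_1^n$. Let $J\subseteq Y_0\cup Y_1$ have at most $k$ elements. Assign distinct indices $i\in[n]$ to the pairs $(y,z)\in(J\cap Y_0)\times(J\cap Y_1)$. For the index $i$ of $(y,z)$, the points $y_i\in U_0$ and $z_i\in U_1$ differ in some component $l$. Let $\lambda_{y,z}(v)$ be the affine function of $(v_i)_l$ that is $0$ at $y$ and $1$ at $z$. Define
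$$g_J=1-\prod_{z\in J\cap Y_1}\Big(1-\prod_{y\in J\cap Y_0}\lambda_{y,z}\Big).$$
Then $g_J$ is $0$ on $J\cap Y_0$ and $1$ on $J\cap Y_1$. Each $v_i$ is used by at most one $\lambda_{y,z}$. So, when the other arguments are fixed, $g_J$ is an affine function of one component of $v_i$.

Let $x(v)=(g_J(v))_J\in\mathbb Q^s$, where $s$ is the number of sets $J$. Fixing all but one argument of $x$ gives a box.

Put $t(v)=0$ on $Y_0$ and $t(v)=q$ on $Y_1$. On any $k$-tuple from $Y_0\cup Y_1$, the function $t$ has the same pattern as the coordinate $g_J$, where $J$ is the set of entries of the tuple. By (B3) and (F1), an automorphism maps
$$\big(b^s_{x(v),t(v)}\big)_{v\in Y_0\cup Y_1}\quad\text{to}\quad\big(b^s_{x(v),0}\big)_{v\in Y_0\cup Y_1}.$$
Let $e'$ be the image of $e$. By (B2), the set
$$E=\{v\in U^n:\varphi(b^s_{x(v),0},e')\}$$
contains $Y_1$ and is disjoint from $Y_0$.

Let $\mu_i$ be the proportion of $U_1^i\times U_0^{n-i}$ that lies in $E$. Then $\mu_0=0$ and $\mu_n=1$. When all arguments other than $v_i$ are fixed, the section of $E$ is a trace. Averaging $(*)$ over those arguments gives $|\mu_i-\mu_{i-1}|<1/n$ for every $i\in[n]$. This is a contradiction. ∎

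*Proof of Proposition A.1.* Put $W=\max_{d<d_0}W_d$. Under the splitting hypothesis, Lemmas A.4 and A.5 exclude grids over $\emptyset$ of every dimension. Lemma A.3 gives strong amalgamation. ∎

*Proof of Theorem 3.2.* (1)⇒(2). Suppose $\delta(\underline a,b)$ holds in a model, with $b$ unnamed and not in $\underline a$. By Theorem 2.1, we can strongly amalgamate the model with itself over the substructure generated by $\underline a$. This gives two distinct solutions of $\delta(\underline a,y)$.

(2)⇒(3). Let $a$ be an unnamed element of such a model. Let $\delta(\underline x,y)$ be its diagram, with $y$ standing for $a$ and $\underline x$ for the other unnamed elements. The conclusion in (2) fails, so $\delta(\underline x,y_1)\wedge\delta(\underline x,y_2)\wedge y_1\ne y_2$ is $T$-satisfiable. The substructure generated by a solution shows that $a$ splits.

(3)⇒(1). Let $r\ge2$ bound the arities, and let $k>r$ bound the number of variables in an axiom. Up to isomorphism, $T$ has finitely many models $\mathcal C$ without unnamed elements, and they can be listed. All structures in an amalgamation problem extend the same $\mathcal C$.

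Fix $\mathcal C$. For each predicate, and each way of filling a proper subset of its argument places with elements of $\mathcal C$, introduce a predicate for the remaining places. Superstructures of $\mathcal C$ then correspond to structures in this new signature, carried by their unnamed elements, and embeddings correspond to embeddings. The models of $T$ form a class $\mathcal K$ as in Proposition A.1, with amalgamation by Theorem 2.1. Let $W$ be the largest of the bounds obtained for the various $\mathcal C$. Then (3) gives strong amalgamation, and Theorem 2.1 gives (1). ∎

*Proof of Corollaries 3.3 and 3.4.* Check condition 3 of Theorem 3.2. If an element $a$ of a model $\mathcal N$ does not split, take the diagram $\delta$ as above. The formulae $\delta(\underline x,y_1)\wedge P(y_1)$ and $\delta(\underline x,y_2)\wedge\neg P(y_2)$ are jointly unsatisfiable. They hold in the expansions of $\mathcal N$ by $P=\{a\}$ and $P=\emptyset$, respectively. These expansions agree on the substructure generated by $\underline x$, so there is no quantifier-free interpolant.

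For Corollary 3.4, a homogeneous structure has no algebraicity iff its finite substructures have strong amalgamation. ∎

### A.2 Proofs for Section 4

A two-counter machine has states $0,\dots,h$, where $0$ is initial and $h$ is halting. Each state $i\ne h$ has one instruction. An *increment* raises a counter and goes to a state $j$. A *test* goes to $j$ if a counter is zero, and otherwise decrements it and goes to $j'$.

*Proof of Theorem 4.1.* The signature has a unary function $p$, unary predicates $L$ (leaf), $I$ (inner), $\mathit{Pos}$ and $Z$, and 4-ary predicates $G,S_0,\dots,S_h$. The axioms are the universal closures of the following, where $R$ ranges over the 4-ary predicates. In (5) and (6) we omit the first two arguments of these predicates, which are always $y,y'$.

1. $I(pu)$; $\ \mathit{Pos}(u)\to I(u)$; $\ Z(u)\to I(u)$; $\ \neg(L(u)\wedge I(u))$; $\ \neg(\mathit{Pos}(u)\wedge Z(u))$.
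2. $R(y,y',u,v)\to L(y)\wedge L(y')\wedge py=py'\wedge I(u)\wedge I(v)$.
3. $L(y)\wedge I(u)\wedge I(v)\to R(y,y,u,v)$.
4. $L(y)\wedge L(y')\wedge py=py'\to G(y,y',py,py)$.
5. $G(u,v)\wedge \mathit{Pos}(u)\to G(pu,v)$; $\ G(u,v)\wedge \mathit{Pos}(v)\to G(u,pv)$; $\ G(u,u)\wedge Z(u)\to S_0(u,u)$.
6. For an increment of the first counter, $G(u,v)\wedge \mathit{Pos}(u)\wedge S_i(pu,v)\to S_j(u,v)$. For a test of it, $S_i(u,v)\wedge Z(u)\to S_j(u,v)$ and $S_i(u,v)\wedge \mathit{Pos}(u)\to S_{j'}(pu,v)$. The second counter is treated symmetrically.
7. $S_h(y,y',u,v)\to y=y'$.

Each rule in (5)–(7) is *guarded*: one atom of its body contains all its variables.

Call $x$ a *numeral of value $n$* if $x,px,\dots,p^{n-1}x$ satisfy $\mathit{Pos}$ and $p^nx$ satisfies $Z$. The value is unique by (1). For an inner element $x$, let $\Delta(x)$ be the least set of facts that contains $G(x,x)$ and is closed under (5) and (6). It involves only the elements $p^jx$, and depends only on the substructure they form.

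If $x$ is not a numeral, $\Delta(x)$ has no $S_i$-facts. If $x$ has value $n$, these facts describe the run of $M$ from empty counters, up to the first moment at which a counter would exceed $n$. Call $x$ *critical* if $\Delta(x)$ contains an $S_h$-fact. By (4)–(7), a critical $x$ has at most one leaf *above* it, that is, at most one leaf $y$ with $py=x$.

*Amalgamation.* Let $\mathcal M_1,\mathcal M_2$ be models intersecting in a common substructure $\mathcal A$. Consider a leaf $y$ above a critical element. It is not a value of $p$, and it satisfies no unary predicate other than $L$. By (2), (3) and its uniqueness, the 4-ary facts mentioning it are exactly the $R(y,y,u,v)$ with $u,v$ inner.

Hence, whenever a critical $x\in\mathcal A$ has a leaf above it in both $\mathcal M_1\setminus\mathcal A$ and $\mathcal M_2\setminus\mathcal A$, we may identify the two leaves and add the result to $\mathcal A$. We do this for all such $x$ at once. The enlarged $\mathcal A$ is still a common substructure.

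Call $(y,y')$ a *mixed pair* if $y,y'$ are leaves with $py=py'$, one in $\mathcal M_1\setminus\mathcal A$ and the other in $\mathcal M_2\setminus\mathcal A$. Then $py$ lies in $\mathcal A$ and is not critical. Form the union of $\mathcal M_1$ and $\mathcal M_2$. Add the facts required by (3). For each mixed pair $(y,y')$, add the facts of $\Delta(py)$ with first arguments $y,y'$. No new fact has all its arguments in one $\mathcal M_i$, so both models remain substructures.

Axioms (1)–(4) hold by construction. Consider an instance of (5)–(7) with a true body.

- If $y=y'$, its head is trivial or holds by (3).
- If $(y,y')$ is a mixed pair, the instance holds because $\Delta(py)$ is closed and has no $S_h$-fact.
- Otherwise its guard is a fact of some $\mathcal M_i$. The whole instance then lies in $\mathcal M_i$ and holds there.

So $T_M$ has amalgamation, and hence quantifier-free interpolation. It is stably infinite, since any model can be extended by infinitely many inner fixed points of $p$, together with the facts required by (3).

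*Strong amalgamation.* If $M$ does not halt, there are no critical elements. No identification is made above, so the amalgam is strong.

If $M$ halts, let $n$ bound its counters. Take inner elements $x_0,\dots,x_n$ with $Z(x_0)$ and $px_0=x_0$, and with $\mathit{Pos}(x_j)$ and $px_j=x_{j-1}$ for $j>0$. Add one leaf above $x_n$, and only the 4-ary facts required by (3). This is a model in which $x_n$ is critical. Two copies of it have no strong amalgam over $\{x_0,\dots,x_n\}$. Item 3 now follows from Theorem 2.1.

*Satisfiability.* Let a quantifier-free formula hold in a model, and let $V$ be the set of values of its subterms. Restrict the predicates to $V\cup p(V)$. For each $u\in p(V)\setminus V$, redefine $pu=u$ and make $\mathit{Pos}(u)$ false. The formula and axioms (1) remain true. The other axioms apply $p$ only to leaves and to elements satisfying $\mathit{Pos}$. These lie in $V$, where $p$ is unchanged, and $\mathit{Pos}$ occurs in no head. So we have a model with at most $2|V|$ elements. Every axiom has at most four variables, so such a model can be guessed and checked in polynomial time. ∎

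*Proof of Theorem 4.2.* By Theorem 2.1, equality interpolation says that every pair refutable in $T\cup\mathcal{EUF}(P)$ has an interpolant, together with proofs of the two entailments. This is a $\Pi^0_2$ statement.

It is $\Pi^0_2$-hard to tell whether a two-counter machine $M$ halts from all counter values $(n,0)$. This follows from the totality problem by Minsky's simulation [14]: let $M$ halt on $0$, and on $n>0$ let it run a register program on the exponent of $2$ in $n$, after clearing the other registers.

Start from the theory of Theorem 4.1 for the machine that halts at once. Its critical elements are exactly the numerals. Now let $0,\dots,h$ be the states of $M$. Add ternary predicates $O,E_0,\dots,E_h$ and a unary predicate $H$, with axioms saying that all their arguments are inner. Add also
$$\begin{gathered}
I(x)\to O(x,x,x),\qquad O(x,u,v)\to O(x,pu,v)\wedge O(x,u,pv),\\
O(x,u,x)\wedge Z(u)\to E_0(x,u,x),\qquad E_h(x,u,v)\to H(x),\qquad\neg(L(y)\wedge H(py)).
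\end{gathered}$$
For an increment of the first counter, add $E_i(x,u,v)\to E_j(x,pu,v)$. For a test of it, add
$$E_i(x,x,v)\to E_j(x,x,v),\qquad O(x,u,v)\wedge E_i(x,pu,v)\to E_{j'}(x,u,v).$$
Treat the second counter symmetrically.

No leaf occurs in a new fact, and each new axiom is guarded or has one variable. So the previous amalgam, with the new predicates interpreted by unions, is still a model. Stable infiniteness holds as before, adding $O(x,x,x)$ for each new fixed point $x$.

Suppose $M$ halts on all inputs, and let $x$ be a numeral of value $n$ in a model. By induction on the run from $(n,0)$, each configuration with state $i$ and counters $a,b$ yields $E_i(x,p^ax,p^bx)$. Hence $H(x)$ holds, and there is no leaf above $x$. The amalgam then makes no identifications and is strong.

Suppose instead that $M$ diverges from $(n,0)$. Take distinct inner elements $x_0,x_1,\dots$ with $px_j=x_{j+1}$. Let $\mathit{Pos}$ hold exactly at $x_0,\dots,x_{n-1}$ and $Z$ exactly at $x_n$. Give $O$, the $E_i$ and $H$ their least interpretations. The facts $E_i(x_0,x_a,x_b)$ are exactly the configurations of the run, so $H(x_0)$ fails. We can therefore add a leaf above $x_0$, with the facts required by (3). Since $x_0$ is critical, two copies of this model have no strong amalgam over the $x_j$. ∎

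*Proof of Proposition 4.3.* We reduce from the NEXPTIME-complete problem of tiling a $2^n\times2^n$ torus, given the tiles, their adjacency rules and the first $n$ tiles of one row [4, Section 6.1].

Take a unary predicate $L$ and, for each tile $t$, a predicate $R_t(y,y',\underline u,\underline v)$, where $\underline u$ and $\underline v$ have length $n$. One group of axioms says that $R_t$ holds only if $y,y'$ are distinct elements of $L$ and all its other arguments lie in $\{y,y'\}$. A second group says that, for any distinct $y,y'$ in $L$, the $R_t(y,y',\cdot,\cdot)$ describe a correct tiling, with $y,y'$ read as the binary digits $0,1$. These axioms are universal and of polynomial size, since binary successor is expressed by a short formula in equalities.

If a tiling exists, two models are strongly amalgamated by taking their union and adding a tiling for each new ordered pair of distinct elements of $L$. If none exists, the theory says that $L$ has at most one element and that all $R_t$ are empty. It then has amalgamation but not strong amalgamation. The promise holds in both cases, and Theorem 2.1 completes the reduction. ∎
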